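# Learning Mixtures of Linear Classifiers without Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gaussian features, the span of a mixture of $k$ linear classifiers in $\mathbb R^d$ can be learned from $O(d)$ samples. We obtain the same sample complexity when the feature distribution is unknown, provided the parameter vectors have undergone a small random perturbation. The features need only satisfy a variance bound on quadratic forms, which holds for all log-concave laws and for the Boolean cube. For logistic-type responses, an iterated spectral method recovers every parameter at rate $\sqrt{d/n}$ in time $O(nd^2)$. Without the perturbation, statistical query algorithms need the equivalent of about $d^{k/2}$ samples, even for linearly independent parameters and log-concave features.

## 1 Introduction

Mixtures of classifiers are a standard model for labels produced by a heterogeneous population (Jordan and Jacobs, 1994). In the simplest version, a feature vector $X\in\mathbb R^d$ receives a label $Y\in\{-1,+1\}$ with

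$$\Pr(Y=+1\mid X)=\sum_{\ell=1}^k p_\ell\, f(\langle u_\ell,X\rangle).\tag{1}$$

The likelihood is not concave in the *profiles* $u_\ell$, and little is known about the local methods used to maximize it in high dimension.

Sun, Ioannidis and Montanari (2014) gave a spectral estimator of $U=\mathrm{span}(u_1,\dots,u_k)$ that needs only $O(d)$ samples. For standardized features, it computes $r=\mathbb E[YX]$ and the mirrored label $Z=Y\operatorname{sgn}\langle r,X\rangle$. It then reads $U$ from the outlying eigenvectors of $Q=\mathbb E[ZXX^T]$. Their analysis is for Gaussian $X$, and they expected it to extend to other distributions. Three obstacles stand in the way.

*The mirror leaves the span.* It is Stein's identity that places $r$ in $U$. For other distributions the error can be of constant order, even when $k=1$.

*The spectrum is contaminated.* It is rotation invariance that makes $Q$ scalar on $U^\perp$. Otherwise the features create outlying eigenvalues of their own.

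*The signal can disappear.* We construct log-concave features and linearly independent profiles for which $Y$ is uncorrelated with every polynomial of degree less than $k$.

The last obstacle calls for some form of genericity. We use that of smoothed analysis: each profile is an arbitrary vector plus a random vector of small fixed length $\sigma$. The features are not perturbed. They may be discrete, dependent and heavy-tailed, and the scores $\langle u_\ell,X\rangle$ may remain far from Gaussian.

We prove that in this model $n=O(d)$ samples and a constant number of $d\times d$ eigendecompositions suffice, for every fixed $k$ and $\sigma$. The method never estimates the feature density. Our constants are uniform over the model, but they come from a compactness argument and are not explicit.

### 1.1 Technical contribution and related work

Our algorithm keeps every direction it finds, spurious or not, and uses all of them as mirrors in the next round. The main step is a rigidity statement, Lemma 2: this process cannot stall before it contains $U$. The reason is that the perturbation gives each classifier a hidden, nearly Gaussian direction of its own. At a stalled subspace, tilting along these directions changes the mean label additively. Boundedness and monotonicity of $f$ then force the profiles into the subspace.

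Most later work on (1) keeps Gaussian features. This includes the parameter estimator of Ioannidis and Montanari (2017), the worst-case and smoothed algorithms of Chen, De and Vijayaraghavan (2022), and the lower bounds of Diakonikolas, Kane and Sun (2023). Sedghi, Janzamin and Anandkumar (2016) allow other densities but need their score functions. For general multi-index models, Latourelle-Vigeant and Misiakiewicz (2026) treat spherically symmetric inputs.

For unknown log-concave features, polynomial regression has an exponent of $d$ that grows with the accuracy (Kane, Klivans and Meka, 2013). Diakonikolas, Kane and Ma (2026) learn functions of $k$ halfspaces with an exponent that depends on $k$. Both tolerate adversarial labels, which we do not, and both return a predictor rather than parameters. Li, Zhang and Bing (2026) fit logistic mixtures under general designs, with bounds exponential in $d$. We know of no earlier efficient estimator for (1) with $O(d)$ samples, general $k$, and unknown log-concave features.

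Several of our ingredients have precedents:

- Label-weighted covariance matrices go back to Li (1992), and Fourier weights appear in Goyal, Vempala and Xiao (2014).
- Growing a subspace by conditional moments was developed for Gaussian inputs by Diakonikolas, Iakovidis, Kane and Zarifis (2025) and by Damian, Lee and Bruna (2025).
- Ioannidis and Montanari (2017) isolate one classifier by moving to where the others saturate.
- Lemma 8 is a uniform relative of the random projection theorems of Diaconis and Freedman (1984), Hall and Li (1993) and Leeb (2013). Those theorems concern directions that are entirely random, which our profiles are not.
- Cornacchia, Mikulincer and Mossel (2025) obtain nearly linear sample complexity by randomly shifting Gaussian or Boolean inputs.

## 2 Problem Formulation

### 2.1 Model

We observe $n$ i.i.d. pairs from (1). Write $g=2f-1$. The response is of one of two kinds.

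- It is *soft* if $g$ is odd, analytic, nondecreasing, strictly concave on $[0,\infty)$, and tends to $1$. This is the class of Sun et al., and it contains the logistic and probit models. Here $g'$ is even, positive and strictly decreasing on $[0,\infty)$, and $sg'(s)\to0$ as $s\to\infty$.
- It is *hard* if $g=\operatorname{sgn}$.

Fix $K\ge 8$. The features are $X=\mu+\Sigma^{1/2}W_0$, where $\|\mu\|\le K$ and $K^{-1}I\preceq\Sigma\preceq KI$. The vector $W_0$ has mean zero and identity covariance, and

$$\operatorname{Var}\langle W_0,MW_0\rangle\le K\|M\|_F^2\quad\text{for all symmetric }M.\tag{2}$$

The learner knows neither $\mu$, nor $\Sigma$, nor the law of $W_0$. Expanding the variance verifies (2) for independent coordinates with fourth moments at most $K$. Every isotropic log-concave vector satisfies (2) with constant $8$ (Letwin, 2026, Theorem 1.2).

The weights satisfy $p_\ell\ge1/K$. For a fixed $\sigma\in(0,1]$, the profiles are

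$$u_\ell=\bar u_\ell+\sigma\xi_\ell,\qquad \|\bar u_\ell\|\le K,\qquad \xi_1,\dots,\xi_k\ \text{i.i.d. }\mathcal N(0,I/d).$$

The $\bar u_\ell$ may be linearly dependent and may be adapted to the feature law. The $\xi_\ell$ are drawn once, after everything else is fixed.

### 2.2 Subspace and Parameter Estimation

We study two tasks.

> **Subspace Estimation:** Without knowing $f$, find a subspace of dimension independent of $d$ that nearly contains $U$.

> **Parameter Estimation:** Knowing a soft response $f$, estimate the pairs $(p_\ell,u_\ell)$ up to relabeling.

### 2.3 Technical Preliminary

Centering the features introduces intercepts. For $\theta=(p_\ell,\beta_\ell,w_\ell)_{\ell\le k}$, measured in Euclidean norm, we therefore put

$$F_\theta(x)=\sum_\ell p_\ell\, g(\langle w_\ell,x\rangle+\beta_\ell).$$

The *Stein defect* of a random vector $W$ is

$$D_W(v)=\mathbb E\big[e^{i\langle v,W\rangle}(W-iv)\big].$$

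Call $\zeta$ a *Gaussian direction* of $W$ if $\langle\zeta,D_W(v)\rangle=0$ for all $v$. Such directions form a subspace.

For $v\perp\zeta$, the definition is a differential equation for the characteristic function $\varphi$ along $v+t\zeta$. Its solution is $\varphi(v+t\zeta)=\varphi(v)e^{-t^2\|\zeta\|^2/2}$. Hence the projection of $W$ on any subspace of Gaussian directions is standard Gaussian and independent of the complementary projection.

Let $\mathcal T_\zeta H(x)=\langle\zeta,x\rangle H(x)-\partial_\zeta H(x)$. These operators commute. For a Gaussian direction $\zeta$ we have Stein's identity and the Gaussian shift formula:

$$\mathbb E[G\,\mathcal T_\zeta H]=\mathbb E[H\,\partial_\zeta G],\qquad \mathbb E\big[H(W-\zeta)e^{\langle\zeta,W\rangle-\|\zeta\|^2/2}\big]=\mathbb E\,H(W).\tag{3}$$

In the first identity, $G$ and $H$ need only be continuously differentiable along $\zeta$, with $G,\partial_\zeta G$ bounded and $H,\partial_\zeta H\in L^2$.

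## 3 Subspace Estimation

### 3.1 Iterated Mirror Algorithm

**Algorithm 1 (IteratedMirror).** The tuning parameters are an integer $N$ and reals $\rho,c>0$. The data are split into $N+3$ equal batches.

1. Compute the mean $\hat\mu$ and covariance $\hat\Sigma$ of the first batch. Set $W_i=\hat\Sigma^{-1/2}(X_i-\hat\mu)$ and $V=\{0\}$.
2. For each of the next $N$ batches:
   - Take a $(1/N)$-net of $\{v\in V:\|v\|\le N\}$. For each $v$ in it, form the four pseudo-labels
   $$Z\in\{\cos\langle v,W\rangle,\ \sin\langle v,W\rangle,\ Y\cos\langle v,W\rangle,\ Y\sin\langle v,W\rangle\}.$$
   - For each $Z$, compute the batch averages $\hat r_Z$ of $ZW$ and $\hat Q_Z$ of $Z(WW^T-I)$.
   - Add to $V$ all the $\hat r_Z$, and the $N$ eigenvectors of each $\hat Q_Z$ with largest absolute eigenvalues.
3. Output $\hat V=\hat\Sigma^{-1/2}V$.
4. On the next batch, minimize $\sum_i(Y_i-F_{\theta'}(W_i))^2$ over a $(1/N)$-net of $\{\theta'\in\Theta: w'_1,\dots,w'_k\in V\}$. Call the minimizer $\theta^{(1)}$.
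5. Make one pass over the last batch, with updates
$$\theta^{(j+1)}=\Pi\Big(\theta^{(j)}-\tfrac1{cj}\big(F_{\theta^{(j)}}(W_j)-Y_j\big)\nabla_\theta F_{\theta^{(j)}}(W_j)\Big).$$
Here $\Pi$ projects on the ball of radius $\rho$ around $\theta^{(1)}$. From the last iterate, output $\hat p_\ell$ and $\hat u_\ell=\hat\Sigma^{-1/2}\hat w_\ell$.

In Line 4, $\Theta=\{\theta':p'_\ell\in[0,1],\ |\beta'_\ell|\le L,\ \|w'_\ell\|\le L\}$, with $L$ given by Lemma 1. All nets have size bounded in terms of $N$, $k$, $L$ and $\dim V$.

**Mirroring (Line 2).** Sinusoids along all known directions replace the single flip $\operatorname{sgn}\langle r,X\rangle$. The two pseudo-labels that ignore $Y$ detect directions in which the features themselves depend on the known ones.

**Fitting (Lines 4–5).** Only these lines use $f$, and they are run only for soft responses.

### 3.2 Main Result

Probabilities in the next theorem are over the perturbation and the sample.

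**Theorem 1.** *Fix $k$, $K$, $\sigma$, $f$ and $\delta>0$.*

*(a) Let the response be soft or hard, and let $\epsilon>0$. There are $N,C,d_0$ such that, if $d\ge d_0$ and $n\ge Cd$, then with probability at least $1-\delta$,*
$$\dim\hat V\le C\qquad\text{and}\qquad \operatorname{dist}(u,\hat V)\le\epsilon\|u\|\quad\text{for all }u\in U.$$

*(b) Let the response be soft. There are $N,\rho,c,C,d_0$ such that, if $d\ge d_0$ and $n\ge Cd$, then with probability at least $1-\delta$, after relabeling,*
$$\max_\ell\big(\|\hat u_\ell-u_\ell\|+|\hat p_\ell-p_\ell|\big)\le C\sqrt{d/n}.$$

*The constants depend only on the fixed quantities, and in (a) on $\epsilon$. The algorithm uses at most $Cnd^2$ operations.*

In (b) there is no bias term: for each fixed $d\ge d_0$, the error tends to zero as $n$ grows.

Linear independence, which is the assumption made in the Gaussian case, cannot replace the perturbation. A *statistical query* of tolerance $\tau$ returns $\mathbb E\,\phi(X,Y)$ up to an adversarial error $\tau$, for a chosen $\phi$ with $|\phi|\le1$. It models an average over about $\tau^{-2}$ samples.

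**Theorem 2.** *Fix an odd $k\ge3$, a soft or hard response, and $a\in(0,1)$. There are $C$ and, for all large $d$, a finite family of instances of (1) with the following properties.*

- *The features have mean $0$, covariance $I$, and a log-concave density within a factor $2$ of the standard Gaussian density.*
- *The weights are equal. The profiles are linearly independent, and their Gram matrix does not depend on $d$.*
- *Suppose an algorithm makes at most $e^{d^a}$ queries of tolerance at least $Cd^{-(1-a)k/4}$ and returns a unit vector $x$. For a uniformly random member of the family and suitable valid answers, $\|P_Ux\|=o(1)$ with probability $1-o(1)$.*

The proof is in Appendix D. Thus, for statistical query algorithms, the $\mu=0$ case of the theorem of Sun et al. does not extend to uncorrelated features.

## 4 Proof of Theorem 1

Fix $k$, $g$ and $L\ge1$. For $\tau\in[0,1/2]$, call an instance $(W,Y)$ with $|Y|\le1$ *$\tau$-regular* if:

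- **(R1)** $\|\mathbb EW\|\le\tau$, $\|\mathbb EWW^T-I\|\le\tau$, and $\operatorname{Var}\langle W,MW\rangle\le L\|M\|_F^2$ for all symmetric $M$.
- **(R2)** $\mathbb E[Y\mid W]=F_\theta(W)$ for some $\theta\in\Theta$ with all $p_\ell\ge1/L$.
- **(R3)** There are *dual vectors* $\zeta_1,\dots,\zeta_k$ of norm at most $L$ such that
$$|\langle\zeta_m,w_\ell\rangle-1_{\ell=m}|\le\tau,\qquad |\langle\zeta_m,D_W(v)\rangle|\le\tau\quad\text{for all }\|v\|\le1/\tau.$$

A $0$-regular instance is called *exact*. Its dual vectors are Gaussian directions.

By (R1), Cauchy–Schwarz and duality, every vector $a$ and every $Z\in L^2$ satisfy

$$\mathbb E\langle a,W\rangle^4\le(L+4)\|a\|^4,\qquad\|\mathbb E[ZW]\|\le2\|Z\|_{L^2},\qquad\|\operatorname{Cov}(Z,WW^T)\|_F\le\sqrt L\,\|Z\|_{L^2}.\tag{4}$$

The perturbation enters only through the first lemma, which is proved in Appendix B.

**Lemma 1.** *There is $L=L(K,\sigma)$ with the following property. For all $\tau,\delta>0$, suppose $d$ is large enough and the first batch has size at least $Cd$, with $C$ large enough. Then, with probability at least $1-\delta$ over the perturbation and that batch, the instance $(\hat\Sigma^{-1/2}(X-\hat\mu),Y)$ is $\tau$-regular, with $w_\ell=\hat\Sigma^{1/2}u_\ell$.*

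We next describe where the iteration could stall. Consider an exact instance and write $F=F_\theta(W)$. Let $V$ be a subspace with projector $P$, and let $P^\perp=I-P$. Put $\mathcal B(V)=\{P^\perp w_\ell,P^\perp\zeta_\ell:\ell\le k\}$.

Call $V$ *stationary* if, for $G\in\{1,F\}$ and all $b,b'\in\mathcal B(V)$,

$$\mathbb E[G\langle b,W\rangle\mid PW]=0,\qquad\mathbb E\big[G\big(\langle b,W\rangle\langle b',W\rangle-\langle b,b'\rangle\big)\mid PW\big]=0.\tag{5}$$

**Lemma 2.** *In an exact instance, every stationary subspace contains $w_1,\dots,w_k$.*

*Proof.* Put $S_\ell=\langle w_\ell,W\rangle+\beta_\ell$, $B_\ell=\langle P^\perp w_\ell,W\rangle$ and $c_m=P^\perp\zeta_m$. We must show that $B_\ell=0$ almost surely.

*Step 1: tilting.* For $v\in V$, (5) gives $\mathbb E[e^{i\langle v,W\rangle}\langle c_m,W\rangle]=0$. Subtracting this from $\langle\zeta_m,D_W(v)\rangle=0$ shows that $P\zeta_m$ is a Gaussian direction of $PW$, viewed as a random vector in $V$.

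For $t\in\mathbb R^k$, let
$$y_t=\sum_mt_mP\zeta_m,\qquad\pi_t(x)=e^{\langle y_t,x\rangle-\|y_t\|^2/2},\qquad\mathbb E_t[\,\cdot\,]=\mathbb E[\,\cdot\;\pi_t(W)].$$
By (3), the law of $PW-y_t$ under $\mathbb E_t$ does not depend on $t$. The tilt is a function of $PW$, so (5) also holds under $\mathbb E_t$.

With $\Lambda_{\ell m}=\langle w_\ell,P\zeta_m\rangle$, decompose

$$S_\ell=A_\ell+(\Lambda t)_\ell+B_\ell,\qquad A_\ell=\langle w_\ell,PW-y_t\rangle+\beta_\ell.$$

Under $\mathbb E_t$, the law of $A_\ell$ is fixed. Given $PW$, the variable $B_\ell$ has mean $0$ and variance $\|P^\perp w_\ell\|^2$. So $S_\ell$ has mean $\beta_\ell+(\Lambda t)_\ell$ and variance $\|w_\ell\|^2$.

*Step 2: additivity.* Let $h$ be $\cos\langle v,\cdot\rangle$ or $\sin\langle v,\cdot\rangle$ with $v\in V$. Put
$$h_t(x)=h(x-y_t)\pi_t(x),\qquad\eta_h(t)=\mathbb E[F\,h_t(W)].$$
Direct differentiation gives $\partial_{t_m}h_t=\mathcal T_{P\zeta_m}h_t$. We may differentiate under the expectation because each $\langle P\zeta_m,W\rangle$ is Gaussian.

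For a smooth function $H$ of $Px$,

$$\begin{aligned}\mathcal T_{\zeta_m}H&=\mathcal T_{P\zeta_m}H+\langle c_m,x\rangle H,\\ \mathcal T_{\zeta_\ell}\mathcal T_{\zeta_m}H&=\mathcal T_{P\zeta_\ell}\mathcal T_{P\zeta_m}H+\langle c_\ell,x\rangle\mathcal T_{P\zeta_m}H+\langle c_m,x\rangle\mathcal T_{P\zeta_\ell}H\\&\qquad+\big(\langle c_\ell,x\rangle\langle c_m,x\rangle-\langle c_\ell,c_m\rangle\big)H.\end{aligned}$$

By (5), every term containing $c_\ell$ or $c_m$ is orthogonal to $F$. Therefore
$$\partial_\ell\eta_h=\mathbb E[F\,\mathcal T_{\zeta_\ell}h_t],\qquad\partial_\ell\partial_m\eta_h=\mathbb E[F\,\mathcal T_{\zeta_\ell}\mathcal T_{\zeta_m}h_t].$$

The summand $g(S_j)$ of $F$ is constant along $\zeta_m$ whenever $m\ne j$. If $\ell\neq m$, it is thus constant along at least one of $\zeta_\ell,\zeta_m$. Since the operators commute, Stein's identity gives

$$\partial_\ell\eta_h=p_\ell\,\mathbb E[g(S_\ell)\,\mathcal T_{\zeta_\ell}h_t],\qquad\partial_\ell\partial_m\eta_h=0\quad(\ell\ne m).\tag{6}$$

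So $\eta_h$ is a sum of functions of the single variables $t_\ell$.

*Step 3: $\Lambda$ is diagonal and invertible.* Take $h=1$, so that $\mathcal T_{\zeta_\ell}\pi_t=\langle\zeta_\ell,x-y_t\rangle\pi_t$.

The tilt $\pi_t$ factorizes over $\zeta_\ell$ and $\zeta_\ell^\perp$. Hence, under $\mathbb E_t$, the variable $\gamma=\langle\zeta_\ell,W-y_t\rangle/\|\zeta_\ell\|$ is standard normal and independent of $S'=S_\ell-\gamma/\|\zeta_\ell\|$. By (6),
$$\partial_\ell\eta_1(t)=p_\ell\,\mathbb E_t\,\kappa(S'),\qquad\kappa(s)=\|\zeta_\ell\|\,\mathbb E\big[\gamma\, g(s+\gamma/\|\zeta_\ell\|)\big].$$

The function $\kappa$ is continuous and positive, and it vanishes at infinity. The variable $S'$ has mean $\beta_\ell+(\Lambda t)_\ell$ and variance at most $L^2$. Chebyshev's inequality now gives two facts:

- $\partial_\ell\eta_1(t)\to0$ as $|(\Lambda t)_\ell|\to\infty$;
- $\partial_\ell\eta_1$ is bounded below by a positive constant on $\{t:(\Lambda t)_\ell=0\}$.

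For $m\ne\ell$, the function $\partial_\ell\eta_1$ is constant and positive along the $t_m$-axis. So the first fact forces $\Lambda_{\ell m}=0$. If also $\Lambda_{\ell\ell}=0$, the second fact would make $\eta_1=\mathbb E_tF$ unbounded, which is impossible.

Since $\Lambda_{\ell\ell}\ne0$, the variable $A_\ell$ has an independent nondegenerate Gaussian summand. It therefore has a positive continuous density.

*Step 4: isolating one classifier.* Fix $\ell$, set $t=t^\ell(s)=s(\mathbf 1-\mathbf e_\ell)$, and let $s\to\infty$. Write $\chi_m=\operatorname{sgn}\Lambda_{mm}$. Then $S_\ell=A_\ell+B_\ell$, while $\mathbb E_t(g(S_m)-\chi_m)^2\to0$ for $m\ne\ell$.

Since $\mathbb E_tB_\ell=0$, Cauchy–Schwarz gives $\mathbb E_t[g(S_m)B_\ell]\to0$ for $m\neq\ell$. By (5), $\mathbb E_t[FB_\ell]=\mathbb E_t[g(A_\ell)B_\ell]=0$. It follows that

$$\mathbb E_t\big[\big(g(A_\ell+B_\ell)-g(A_\ell)\big)B_\ell\big]\to0.\tag{7}$$

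The integrand is nonnegative. This does not yet finish the proof, because the variance of $B_\ell$ could escape to infinity under the tilt. Additivity lets us return to $t=0$.

*Step 5, soft response.* Since $g$ is strictly increasing and $A_\ell$ has a fixed law, (7) shows that $B_\ell\to0$ in probability under $\mathbb E_t$. By (6) and (3),
$$\partial_\ell\eta_h(t^\ell(s))=p_\ell\,\mathbb E_t[g'(A_\ell+B_\ell)\,h(W-y_t)],$$
and this does not depend on $s$. Equate its value at $s=0$ with its limit, for all $h$. By Fourier uniqueness, at $t=0$,

$$\mathbb E[g'(A_\ell+B_\ell)\mid PW]=g'(A_\ell).$$

Let $\mathcal E=\{|A_\ell|\le\alpha\}$, whose probability is of exact order $\alpha$ as $\alpha\to0$. Since $g''(0)=0$,
$$\mathbb E\big[(g'(0)-g'(A_\ell+B_\ell))1_{\mathcal E}\big]=\mathbb E\big[(g'(0)-g'(A_\ell))1_{\mathcal E}\big]=O(\alpha^3).$$
Now $g'(s)$ is strictly decreasing in $|s|$. So for fixed $\omega>0$, the event $\mathcal E\cap\{|B_\ell|>\omega\}$ has probability $O(\alpha^3)$. By (5), (4) and Cauchy–Schwarz,
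$$\|P^\perp w_\ell\|^2\Pr(\mathcal E)=\mathbb E[B_\ell^21_{\mathcal E}]\le\omega^2\Pr(\mathcal E)+O(\alpha^{3/2}).$$
Divide by $\Pr(\mathcal E)$, let $\alpha\to0$, and then let $\omega\to0$. This gives $P^\perp w_\ell=0$.

*Step 5, hard response.* Where $A_\ell$ and $A_\ell+B_\ell$ differ in sign, the integrand in (7) is at least $|A_\ell|$. As $A_\ell$ has a fixed density, $\mathbb E_t|g(S_\ell)-g(A_\ell)|\to0$. By additivity,
$$\eta_h(0)=\sum_\ell\eta_h(t^\ell(s))-(k-1)\,\eta_h(s\mathbf 1).$$
Let $s\to\infty$. The terms $p_m\chi_m\mathbb E\,h(W)$ cancel, and we obtain, at $t=0$,
$$\mathbb E[F\mid PW]=\sum_\ell p_\ell\operatorname{sgn}A_\ell.$$
So almost surely, if all the $A_\ell$ have the same sign, then all the $S_\ell$ have that sign.

Translation by $\sum_m z_m\zeta_m$ preserves the null sets of $W$, and it maps the vectors $(A,S)$ to $(A+\Lambda z,S+z)$. By Fubini's theorem, almost surely the implication holds for $(A+\Lambda z,S+z)$ for Lebesgue-almost every $z$.

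Let $z\to-\Lambda^{-1}A$, first with $A+\Lambda z$ in the positive orthant and then in the negative orthant. This yields $S=\Lambda^{-1}A$. Hence $B_\ell=S_\ell-A_\ell$ is a function of $PW$, and it vanishes by (5). ∎

We transfer Lemma 2 to regular instances by taking limits in a fixed dimension.

**Lemma 3.** *Consider $\tau_j$-regular instances with $\tau_j\to0$. Let $E_j$ be subspaces of a fixed dimension $q$ containing the profiles and dual vectors, and identify each $E_j$ isometrically with $\mathbb R^q$. Along a subsequence, the parameters, the dual vectors and the laws of $P_{E_j}W_j$ converge to those of an exact instance $W$.*

*Moreover, $\mathbb E\,\phi_j(P_{E_j}W_j)\to\mathbb E\,\phi(W)$ provided that $|\phi_j(x)|\le C(1+\|x\|^2)$ and that, for almost every value $x$ of $W$, $\phi_j(x_j)\to\phi(x)$ whenever $x_j\to x$. The functions $F_{\theta_j}$ converge to $F_\theta$ in this sense.*

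*Proof.* By (4), the fourth moments of $P_{E_j}W_j$ are bounded. This gives tightness, and uniform integrability of functions of quadratic growth. Skorokhod's representation then gives convergence of the expectations.

Conditions (R1)–(R3) pass to the limit, with Fatou's lemma for the variance bound. In the limit, each $S_\ell$ has a Gaussian summand and so is almost surely nonzero. This gives the last assertion for the hard response as well. ∎

Write $r_Z=\mathbb E[ZW]$ and $Q_Z=\mathbb E[Z(WW^T-I)]$.

**Lemma 4.** *For every $\epsilon>0$ there is $\lambda>0$ with the following property. In a $\lambda$-regular instance, let $V$ be any subspace with $\max_\ell\operatorname{dist}(w_\ell,V)\ge\epsilon$. Then there are $v\in V$ with $\|v\|\le1/\lambda$, a pseudo-label $Z$ built from $v$, and $b\in\mathcal B(V)$ such that*
$$|\langle r_Z,b\rangle|+\|Q_Zb\|\ge\lambda.$$

*Proof.* Suppose there are counterexamples $V_j$, with projectors $P_j$, for a sequence $\lambda_j\to0$. Let $V'_j\subseteq V_j$ be the span of the vectors $P_jw_\ell$ and $P_j\zeta_\ell$. Let $E_j=V'_j\oplus\operatorname{span}\mathcal B(V_j)$, which has dimension at most $4k$.

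Along a subsequence, identify each $E_j$ with $\mathbb R^q$ so that $V'_j$ becomes a fixed subspace $V$, and apply Lemma 3. The limit is exact, and $\max_\ell\operatorname{dist}(w_\ell,V)\ge\epsilon$.

In the limit, $\langle r_Z,b\rangle=\langle b',Q_Zb\rangle=0$ for all $b,b'\in\mathcal B(V)$ and all pseudo-labels built from any $v\in V$. By Fourier uniqueness, this is (5). That contradicts Lemma 2. ∎

The number $\lambda$ depends on neither $d$ nor $\dim V$. This is what bounds the number of rounds.

**Lemma 5.** *For all $\epsilon,\delta>0$ and all sufficiently large $N$, there are $\tau,C$ with the following property. On a $\tau$-regular instance with batches of size at least $Cd$, Line 2 ends with $\dim V\le C$. With probability at least $1-\delta$, it ends with $\max_\ell\operatorname{dist}(w_\ell,V)<\epsilon$.*

*Proof.* Take $\lambda$ from Lemma 4, and let $\tau=1/N\le\lambda$. By induction on the rounds, $\dim V$ and the number of pseudo-labels are bounded by a function of $N$.

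Each round uses a fresh batch. So by Lemma 7 in Appendix A, for $C$ large, all $\hat r_Z,\hat Q_Z$ are within $1/N$ of $r_Z,Q_Z$ with probability at least $1-\delta$. On this event, (4) gives $\|\hat r_Z\|\le3$ and $\|\hat Q_Z\|\le\sqrt L+2$.

Moreover, $\hat Q_Z$ is within $2/N$, in operator norm, of a matrix of Frobenius norm at most $\sqrt L$. By Weyl's inequality, its discarded eigenvalues have absolute value at most $\sqrt{L/N}+2/N$.

Suppose a round starts with $\max_\ell\operatorname{dist}(w_\ell,V)\ge\epsilon$ and ends with $V^+$. Take $v,Z,b$ from Lemma 4, and replace $v$ by the nearest net point. This changes $Z$ by at most $2/N$ in $L^2$. By (4) again, with implied constants depending only on $L$,
$$\lambda-O(1/N)\le|\langle\hat r_Z,b\rangle|+\|\hat Q_Zb\|\le(\sqrt L+5)\|P_{V^+}b\|+O(N^{-1/2}).$$
For large $N$, therefore, $\|P_{V^+}b\|\ge\lambda':=\lambda/(2\sqrt L+10)$.

The potential $\sum_\ell\big(\operatorname{dist}^2(w_\ell,V)+\operatorname{dist}^2(\zeta_\ell,V)\big)$ then drops by at least $\lambda'^2$. It starts at no more than $2kL^2$. So there are at most $2kL^2/\lambda'^2$ such rounds, and we take $N$ larger than this. ∎

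Lemmas 1 and 5 prove part (a). To pass from the profiles to their span, note that (R3) gives $\max_\ell|a_\ell|\le2L\|\sum_\ell a_\ell w_\ell\|$ when $k\tau\le1/2$. The condition number of $\hat\Sigma$ is also bounded on the event of Lemma 1. Shrinking $\epsilon$ by a constant factor thus gives the claim for all $u\in U$. Each round costs $O(nd^2+d^3)=O(nd^2)$ operations.

Part (b) needs one more lemma, proved in Appendix C.

**Lemma 6.** *Let the response be soft.*

*(i) For every $\rho>0$ there are $\alpha,\tau>0$ with the following property. In a $\tau$-regular instance, every $\theta'\in\Theta$ with $\mathbb E(F_{\theta'}-F_\theta)^2\le\alpha$ satisfies $\|\theta'-\theta\|\le\rho$ after relabeling.*

*(ii) There are $c,\rho,\tau>0$ such that, in a $\tau$-regular instance, $\|\theta'-\theta\|\le2\rho$ implies*
$$\mathbb E\big[(F_{\theta'}-F_\theta)\langle\nabla_\theta F_{\theta'},\theta'-\theta\rangle\big]\ge c\|\theta'-\theta\|^2.$$

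Take $c,\rho$ from (ii), and then $\alpha$ from (i). The map $\theta'\mapsto F_{\theta'}$ is Lipschitz from $\Theta$ to $L^2$, with a constant independent of $d$. So Lemma 5, with $\epsilon$ small and $N$ large, puts a point with $\mathbb E(F_{\theta'}-F_\theta)^2\le\alpha/2$ in the net of Line 4.

That net has bounded size, and the loss is bounded. By Hoeffding's inequality, the minimizer has excess risk at most $\alpha$ with probability at least $1-\delta$. Then $\|\theta^{(1)}-\theta\|\le\rho$ after relabeling.

Condition on this event. The ball in Line 5 contains $\theta$, and all iterates lie within $2\rho$ of $\theta$. The stochastic gradients have second moment $O(d)$. By (ii), $e_j=\mathbb E\|\theta^{(j)}-\theta\|^2$ satisfies
$$e_{j+1}\le(1-2/j)\,e_j+C'd/j^2.$$
Induction gives $e_{j+1}\le C'd/j$. Markov's inequality, Lemma 1 and a rescaling of $\delta$ complete the proof of Theorem 1. ∎

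The randomness of the profiles and the condition $d\ge d_0$ served only to produce dual vectors. Suppose instead that the profiles are fixed and bounded, and that the vectors $\Sigma^{1/2}u_\ell$ have a bounded dual system $\zeta_m$. Theorem 1 then holds with no perturbation in two cases.

- *Gaussian features.* Here $D_{W_0}=0$. No genericity of $\mu$ is needed.
- *Independent coordinates.* If $\mathbb EW_{0,j}^4\le K$, Taylor's formula gives $\|D_{W_0}(v)\|_1\le K(\|v\|^2+\|v\|^3)$. So it suffices that $\max_m\|\zeta_m\|_\infty$ be below a constant.

## 5 Conclusions

Gaussian features are not needed to learn a mixture of linear classifiers from $O(d)$ samples. It is enough for each classifier to have one nearly Gaussian direction of its own, which the learner need not know. A small perturbation of the profiles supplies such directions under any feature law satisfying (2). Theorem 2 shows that linear independence alone is not enough.

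The constants in Theorem 1, including $d_0$, may be very large, and we make no claim about practical performance. Their dependence on $k$ and $\sigma$ is open. So is parameter estimation for the hard response, where we prove only part (a). We also do not know whether a generic mean $\mu$ can replace generic profiles.

## Appendix A: A Concentration Lemma

**Lemma 7.** *Let $W$ satisfy (R1), and let $|Z|\le1$. For all $\alpha,\delta>0$ there is $C=C(L,\alpha,\delta)$ such that $n\ge Cd$ i.i.d. copies of $(W,Z)$ give $\|\hat r_Z-r_Z\|\le\alpha$ and $\|\hat Q_Z-Q_Z\|\le\alpha$ with probability at least $1-\delta$.*

*Proof.* We have $\mathbb E\|\hat r_Z-r_Z\|^2\le2d/n$, and the average of the $Z_i$ has variance at most $1/n$. Since $Z=(2+Z)-2$, it remains to estimate $S=\mathbb E[\omega WW^T]$ by its empirical version $\hat S$, for $\omega=1$ and $\omega=2+Z$.

We use Theorem 1 of Tikhomirov (2018) with $p=4$. Let $T$ be centered with covariance $S$, and suppose $\mathbb E\langle a,T\rangle^4\le B\langle a,Sa\rangle^2$ for all $a$. Then for $n\ge2d$, with probability at least $1-1/d$,
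$$\|\hat S-S\|\le C_B\|S\|\Big(\tfrac1n\max_i\langle T_i,S^{-1}T_i\rangle+\sqrt{d/n}\,\log^4(n/d)\Big).$$

Apply this to $T=\pm\sqrt\omega\,W$, with an independent uniform sign. Here $\frac12I\preceq S\preceq\frac92I$, and (4) gives $B=36(L+4)$. By Chebyshev's inequality and a union bound, $\max_i\|W_i\|^2\le2d+\sqrt{nLd/\delta}$ with probability at least $1-\delta$. So the bound tends to zero as $n/d$ grows, which settles the case $d\ge1/\delta$.

For $d<1/\delta$, use $\mathbb E\|\hat S-S\|_F^2=O(d^2/n)$. Finally, rescale $\delta$. ∎

## Appendix B: Proof of Lemma 1 (Regularity)

**Lemma 8.** *Let $D=D_{W_0}$ and $\xi\sim\mathcal N(0,I/d)$. For fixed $R$ and $K$,*
$$\mathbb E\sup_{\|v\|\le R}|\langle\xi,D(v)\rangle|\to0\quad\text{as }d\to\infty,$$
*uniformly over centered isotropic laws satisfying (2).*

*Proof.* We first show that $D(v)$ can be recovered from a very noisy copy of $v$. Bessel's inequality gives $\|D(v)\|\le1+\|v\|$. The Jacobian of $D$ is
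$$i\,\mathbb E\big[e^{i\langle v,W_0\rangle}(W_0W_0^T-I)\big]+v\,\mathbb E\big[e^{i\langle v,W_0\rangle}W_0\big]^T.$$
By (2), its Frobenius norm is at most $\sqrt K+\|v\|$.

Fix $T>0$ and $\|v\|\le R$. Let $z=v+T\xi'$, where $\xi'$ is an independent copy of $\xi$. Implied constants below depend on $R,T,K$. The Gaussian Poincaré inequality gives $\mathbb E\|D(z)-\mathbb ED(z)\|^2=O(1/d)$.

Integrating over $\xi'$ gives
$$\mathbb ED(z)=\mathbb E\Big[e^{i\langle v,W_0\rangle}e^{-T^2\|W_0\|^2/(2d)}\big(W_0-iv+T^2W_0/d\big)\Big].$$
By (2) with $M=I$, the factor $e^{-T^2\|W_0\|^2/(2d)}$ is within $O(d^{-1/2})$ of $e^{-T^2/2}$ in $L^2$. So Bessel's inequality gives $\|\mathbb ED(z)-e^{-T^2/2}D(v)\|=O(d^{-1/2})$.

Let $\tilde D(z)$ be the projection of $e^{T^2/2}D(z)$ on the ball of radius $1+R$ in $\mathbb C^d$. That ball contains $D(v)$. Hence, uniformly in $\|v\|\le R$,

$$\mathbb E\|\tilde D(z)-D(v)\|^2=O(1/d).\tag{8}$$

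Next, the noisy copy carries little information about $\xi$, as in Russo and Zou (2016). Let $v(\xi)$ be a measurable maximizer of $\operatorname{Re}\langle\xi,D(v)\rangle$ over $\|v\|\le R$, and let $z=v(\xi)+T\xi'$.

The relative entropy of $(\xi,z)$ with respect to $(\xi,T\xi')$ is at most $dR^2/(2T^2)$. Under the latter law, $\Psi=\operatorname{Re}\langle\xi,\tilde D(z)\rangle$ satisfies $\log\mathbb Ee^{s\Psi}\le s^2(1+R)^2/(2d)$. The Donsker–Varadhan inequality, optimized over $s$, gives $\mathbb E\Psi\le R(1+R)/T$ under the former law.

Together with (8), this gives
$$\mathbb E\sup_{\|v\|\le R}\operatorname{Re}\langle\xi,D(v)\rangle\le R(1+R)/T+O(d^{-1/2}).$$
The same bound holds for $-\operatorname{Re}$ and $\pm\operatorname{Im}$. The four suprema are nonnegative because $D(0)=0$, so their sum bounds the supremum of the modulus. Let $d\to\infty$ and then $T\to\infty$. ∎

*Proof of Lemma 1.* Write $W=\hat\Sigma^{-1/2}(X-\hat\mu)=JW_0+b$, with $J=\hat\Sigma^{-1/2}\Sigma^{1/2}$.

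Fix a small $\alpha>0$. Apply Lemma 7 to $W_0$ with $Z=1$, and use $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le\|\hat\Sigma-\Sigma\|^{1/2}$. For $C$ large, with probability at least $1-\delta/2$,
$$\|J-I\|+\|b\|+\|\hat\mu-\mu\|+\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le\alpha.$$

This gives the first two bounds in (R1). The third follows from
$$\operatorname{Var}\langle W,MW\rangle\le2K\|J^TMJ\|_F^2+8\|J^TMb\|^2.$$

Condition (R2) holds with $w_\ell=\hat\Sigma^{1/2}u_\ell$ and $\beta_\ell=\langle u_\ell,\hat\mu\rangle$ once all $\|\xi_\ell\|\le2$. The probability of that event tends to one.

For (R3), let $\zeta_m=\xi_m/(\sigma s)$, where $s=\operatorname{tr}(\Sigma^{1/2})/d\ge K^{-1/2}$. The variable $\langle\zeta_m,\Sigma^{1/2}u_\ell\rangle$ has mean $1_{\ell=m}$ and variance $O(1/d)$. It differs from $\langle\zeta_m,w_\ell\rangle$ by $O(\alpha)$.

Bessel's inequality also gives $\|D_W(v)-D_{W_0}(v)\|\le(1+\|v\|)^2\alpha$. Choose $\alpha$ small in terms of $\tau$, and apply Lemma 8 with $R=1/\tau$ and Markov's inequality. ∎

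## Appendix C: Proof of Lemma 6 (Identifiability)

In an exact instance, the support of $W$ is invariant under translation by $\sum_\ell t_\ell\zeta_\ell$. A continuous identity that holds almost surely therefore holds at all such translates of any point $x$ of the support. Write $z_\ell=\langle w_\ell,x\rangle+\beta_\ell$, and define $z'_\ell$ and $\dot z_\ell$ from $\theta'$ and $\dot\theta$ in the same way.

*(i)* Suppose the claim fails. Apply Lemma 3 with subspaces that also contain the $w'_\ell$. We obtain an exact instance and $\theta'\in\Theta$, not a relabeling of $\theta$, with $F_{\theta'}=F_\theta$ almost surely. So for all $t\in\mathbb R^k$,
$$\sum_\ell p_\ell\,g(z_\ell+t_\ell)=\sum_mp'_m\,g(z'_m+\langle a_m,t\rangle),\qquad a_m=(\langle w'_m,\zeta_\ell\rangle)_{\ell\le k}.$$

Scale $t$ to infinity. Off finitely many hyperplanes,
$$\sum_\ell p_\ell\operatorname{sgn}t_\ell=\text{const}+\sum_{m:\,a_m\ne0}p'_m\operatorname{sgn}\langle a_m,t\rangle.$$
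The left side jumps across $k$ distinct hyperplanes, and the right side has at most $k$ nonconstant terms. Matching the jumps gives, after relabeling, $p'_\ell=p_\ell$ and $a_\ell=\lambda_\ell\mathbf e_\ell$ with $\lambda_\ell>0$.

Each difference $g(z_\ell+t_\ell)-g(z'_\ell+\lambda_\ell t_\ell)$ is then constant in $t_\ell$, and its limit at infinity is $0$. Taking $t_\ell=0$ gives $z_\ell=z'_\ell$ on the support. Since $W$ is isotropic, $\theta'=\theta$, a contradiction.

*(ii)* Suppose the claim fails along a sequence with $c,\rho,\tau\to0$. Normalize the differences $\theta'-\theta$, and include their profile components in the subspaces of Lemma 3. We obtain an exact instance and a unit vector $\dot\theta$ with $\mathbb E\langle\nabla_\theta F_\theta,\dot\theta\rangle^2=0$. So for all $t$, and suitable vectors $\dot a_\ell$,
$$\sum_\ell\Big(\dot p_\ell\,g(z_\ell+t_\ell)+p_\ell\,g'(z_\ell+t_\ell)\big(\dot z_\ell+\langle\dot a_\ell,t\rangle\big)\Big)=0.$$

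Take $t=s\chi$ with $\chi\in\{\pm1\}^k$, and let $s\to\infty$. Since $sg'(s)\to0$, we get $\langle\dot p,\chi\rangle=0$ for all $\chi$. Hence $\dot p=0$.

Next take $t=s(\mathbf 1-\mathbf e_\ell)$. All terms other than the $\ell$-th tend to zero, and $g'(z_\ell)>0$. So the affine function $s\mapsto\dot z_\ell+\langle\dot a_\ell,t\rangle$ tends to zero, which gives $\dot z_\ell=0$ on the support. By isotropy $\dot\theta=0$, a contradiction. ∎

## Appendix D: Unperturbed Profiles (Proof of Theorem 2)

We start from the regular polygon of Diakonikolas, Kane, Kontonis and Zarifis (2020) and Diakonikolas, Kane and Sun (2023). We lift it to linearly independent profiles, and then cancel the resulting signal by a small change of the density. The final counting is the hidden-subspace argument of Diakonikolas, Kane and Stewart (2017).

*Construction.* Let $q=k+2$, and let $\gamma_q$ be the standard Gaussian measure on $\mathbb R^q$. Put
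$$u_\ell^s=\big(\cos\tfrac{2\pi\ell}k,\ \sin\tfrac{2\pi\ell}k,\ s\,\mathbf e_\ell\big),\qquad F_s(x)=\frac1k\sum_\ell g(\langle u_\ell^s,x\rangle).$$
These profiles are linearly independent for $s>0$. Let $\mathcal P$ be the space of polynomials of degree less than $k$.

First, $F_0\perp\mathcal P$ in $L^2(\gamma_q)$. Its even Hermite components vanish because $g$ is odd. For odd $j<k$, its $j$-th Hermite tensor is proportional to $\sum_\ell(u^0_\ell)^{\otimes j}$. The entries of this tensor sum nonzero frequencies of size less than $k$ over the $k$-th roots of unity, so they vanish.

Second, if $\psi+F_0\psi'=0$ almost everywhere with $\psi,\psi'\in\mathcal P$, then $\psi=\psi'=0$. Otherwise, for almost every $x$, the map $t\mapsto F_0(tx)$ would be a bounded rational function, and so would have equal limits at $\pm\infty$. But it is odd, and its limit $k^{-1}\sum_\ell\operatorname{sgn}\langle u^0_\ell,x\rangle$ is nonzero because $k$ is odd.

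Let $\Psi_s$ list the functions $\psi_j$ and $F_s\psi_j$, for a basis $(\psi_j)$ of $\mathcal P$. The entries of $\Psi_0$ are linearly independent. By density, there is a smooth, compactly supported, vector-valued $\Xi$ such that $\int\Psi_0\Xi^Td\gamma_q$ is invertible.

By dominated convergence, $\int\Psi_s\Xi^Td\gamma_q$ is continuous at $s=0$, and $\int F_s\psi_j\,d\gamma_q\to0$. So for small $s$ there is $h=\langle c_s,\Xi\rangle$, with $c_s\to0$ as $s\to0$, such that

$$h\perp\mathcal P\qquad\text{and}\qquad(1+h)F_s\perp\mathcal P.\tag{9}$$

Fix $s>0$ so small that $|h|\le1/2$ and $\nabla^2\log(1+h)\preceq I$. Then $(1+h)\gamma_q$ is a log-concave probability measure. It is centered and isotropic by (9), since $k\ge3$.

For $O\in\mathbb R^{d\times q}$ with orthonormal columns, take the feature law $(1+h(O^Tx))\gamma_d$ and the profiles $Ou^s_\ell$. This instance has the first two properties in the theorem.

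*Correlations.* Consider the null law, under which $X\sim\gamma_d$ and $Y$ is an independent uniform sign. Relative to it, the instance has likelihood ratio $1+\Delta_O$, where
$$\Delta_O(x,y)=h(O^Tx)+y\,\big((1+h)F_s\big)(O^Tx).$$
We have $\|\Delta_O\|^2\le3$ in $L^2$ of the null law. Hermite components of degree $j$ are paired by the operator $(O^TO')^{\otimes j}$, and by (9) only degrees $j\ge k$ occur. Hence
$$|\langle\Delta_O,\Delta_{O'}\rangle|\le3\|O^TO'\|^k.$$

By concentration on the sphere and a union bound, there are $\lceil e^{2d^a}\rceil$ frames $O$ with $\|O^TO'\|\le\nu:=C'd^{-(1-a)/2}$ for all distinct pairs. These form the family.

*Counting.* Suppose some vectors in a Hilbert space have squared norms at most $A$, and pairwise inner products at most $A\epsilon$ in absolute value. Let $\|\phi\|\le1$. Then at most $1/\epsilon$ of the vectors have inner product at least $\sqrt{2A\epsilon}$ in absolute value with $\phi$. Indeed, summing $m$ such vectors with suitable signs gives $2A\epsilon m^2\le Am+A\epsilon m^2$.

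Fix the internal randomness of the algorithm, and answer every query with its expectation under the null law. For tolerance at least $\sqrt6\,\nu^{k/2}$, each answer is valid for all but $\nu^{-k}$ frames. So for all but $e^{d^a}\nu^{-k}$ frames, the algorithm returns the same unit vector $x$.

Apply the same count to the unit vectors $OO^Tx/\|O^Tx\|$. It shows that $\|O^Tx\|<\sqrt{2\nu}$ for all but $1/\nu$ frames. Since $U$ lies in the range of $O$, we get $\|P_Ux\|<\sqrt{2\nu}$ for all but a vanishing fraction of the family. ∎
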